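\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}

\title[Large deviations of Landau level processes]{Large deviations of Landau level point processes and the Kantorovich distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the determinantal point process defined by an isolated spectral band of the Bochner-Schr\"odinger operator $\frac1p\Delta^{L^p}+V$ on a compact $2n$-manifold with non-degenerate magnetic field. For $V\in C^r$ we prove a large deviation upper bound for the empirical measure of the $N_p$ points. Its speed is $N_p\sqrt{p\log p}$, and its rate function is $\sqrt{2r}$ times the Kantorovich distance to the Liouville measure. Suppose that the band is the lowest Landau level, or a single level of a field whose frequencies coincide at each point, as they do on a surface. Then the bound is exact: for a generic $V$ in the closure of $C^\infty$ in $C^r$, the large deviation principle holds along a subsequence. For the same bands and almost every member of a family of smooth random potentials, macroscopic deviations and small holes have probability $\exp(-p^{n+1/2+o(1)})$. Hence Berman's large deviation principle, which has speed $p^{n+1}$, is destroyed by arbitrarily small smooth perturbations of the potential.
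\end{abstract}

\maketitle

\section{Introduction}

\subsection{General setting}
Let $(X,g)$ be a closed connected Riemannian manifold of dimension $2n$, and let $L$ be a Hermitian line bundle with a Hermitian connection. We assume that the magnetic field $\mathbf B=iR^L$ is non-degenerate. For a potential $V$, consider the operator
\[
H_p=H_p(V)=\frac1p\Delta^{L^p}+V
\]
in $L^2(X,L^p)$, where $\Delta^{L^p}$ is the Bochner Laplacian. Write $\mathbf B(u,v)=g(Bu,v)$, and let $\pm ia_j(x)$, $0<a_1\le\dots\le a_n$, be the eigenvalues of $B_x$. The local Landau levels are
\[
\Lambda_{\mathbf k}(x)=\sum_{j=1}^n(2k_j+1)a_j(x)+V(x),\qquad \mathbf k\in\ZZ_+^n ,
\]
and $\Sigma(V)$ denotes the set of all their values.

Distances, gradients and lengths of vectors will refer to the metric $g_{\mathbf B}(u,v)=g(|B|u,v)$. Let $\mu$ be the Liouville measure $\mathbf B^n/n!$, normalized to have mass one. For a probability measure $\nu$ on $X$, its Kantorovich distance to $\mu$ is
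\[
\cW(\nu)=\min_\pi\int d(x,y)\,d\pi(x,y)=\max_{\operatorname{Lip}f\le1}\big(\nu(f)-\mu(f)\big),
\]
where $\pi$ runs over the couplings of $\mu$ and $\nu$. The space $\mathfrak M$ of probability measures carries the weak topology.

Fix an interval $I=(\alpha,\beta)$ and a non-empty set $\mathcal K\subset\ZZ_+^n$. Let $\cV$ be the set of real continuous $V$ such that $\alpha,\beta\notin\Sigma(V)$ and the levels with values in $I$ are exactly those with $\mathbf k\in\mathcal K$. This is an open convex subset of $C(X)$, which we assume to be non-empty. For $V\in\cV$ and large $p$, the spectral projection $P_V$ of $H_p(V)$ associated with $I$ has rank $N=N_p\asymp p^n$, independent of $V$. It defines a determinantal point process $(x_1,\dots,x_N)$ with law $\PP_{p,V}$. We put
\[
\mu_p=\frac1N\sum_{j=1}^N\delta_{x_j},\qquad s=s_p=\sqrt{p\log p}.
\]
For smooth $V$, Kordyukov \cite{K26} proved that $\mu_p\to\mu$ in probability and found the variance of the linear statistics, with a central limit theorem for $n\ge2$. We study the large deviations of $\mu_p$.

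Our lower bounds concern a single Landau level, in the following sense:
\begin{equation}\tag{S}
\mathcal K=\{0\},\quad\text{or}\quad a_1\equiv\dots\equiv a_n\ \text{ and }\ \mathcal K=\{\mathbf k:|\mathbf k|=m\}.
\end{equation}
This covers the lowest level in any geometry and every level on a surface. In the first case we put $m=0$.

\subsection{Statement of the main results}
For $r>0$, let $C^r$ be the usual space if $r$ is an integer, and the H\"older space otherwise. Let $c^r$ be the closure of $C^\infty$ in $C^r$. Thus $c^r=C^r$ for integer $r$.

\begin{thm}\label{t1}
Let $V\in\cV\cap C^r$. For every closed set $F\subset\mathfrak M$,
\begin{equation}\label{ub}
\limsup_{p\to\infty}\frac1{N_ps_p}\log\PP_{p,V}(\mu_p\in F)\le-\sqrt{2r}\,\inf_F\cW .
\end{equation}
\end{thm}

We say that the \emph{Kantorovich large deviation principle of order $r$} holds if \eqref{ub} holds and, for every open set $O\subset\mathfrak M$,
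\[
\liminf\frac1{N_ps_p}\log\PP(\mu_p\in O)\ge-\sqrt{2r}\,\inf_O\cW .
\]
The main result says that the speed, the rate function and the constant in \eqref{ub} are all exact.

\begin{thm}[Large Deviation Principle]\label{t2}
Assume {\rm(S)} and let $r>0$.
\begin{enumerate}
\item For every $V\in\cV\cap c^r$ there are smooth potentials $V_p\to V$ in $C^r$ such that the laws $\PP_{p,V_p}$ satisfy the Kantorovich large deviation principle of order $r$.
\item For every $V$ in a residual subset of $\cV\cap c^r$, the laws $\PP_{p,V}$ satisfy this principle along a subsequence.
\end{enumerate}
\end{thm}

The subsequence in (2) cannot be dispensed with (Section \ref{s6}).

For smooth $V\in\cV$, Theorem \ref{t1} applies with every $r$. So macroscopic deviations have probability $\exp(-\omega_pN_ps_p)$ with $\omega_p\to\infty$. The next theorem shows that they are typically not much rarer. Let $(e_j)_{j\ge1}$ be a real orthonormal basis of eigenfunctions of the Laplacian of $g$, in increasing order of eigenvalues. For real $V_0\in C^\infty$ and $\delta>0$, consider the smooth random potential
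\begin{equation}\label{rand}
V=V_0+\delta\sum_{j\ge1}e^{-\log^2j}\,t_je_j ,
\end{equation}
where the $t_j$ are independent and uniform on $[-1,1]$.

\begin{thm}[Smooth potentials]\label{t3}
Assume {\rm(S)}.
\begin{enumerate}
\item Let $\omega_p\to\infty$. For $V$ in a residual subset of $\cV\cap C^\infty$ and every non-empty open $O\subset\mathfrak M$,
\[
\limsup_{p\to\infty}\frac1{\omega_pN_ps_p}\log\PP_{p,V}(\mu_p\in O)=0 .
\]
\item There is $\rho_0>0$ such that, for the potential \eqref{rand}, the following holds almost surely on the event $V\in\cV$. For every non-empty open $O\subset\mathfrak M$ with $\mu\notin\overline O$, and every open ball $\mathcal U\subset X$ of radius at most $\rho_0$,
\begin{align*}
\PP_{p,V}(\mu_p\in O)&=\exp(-p^{\,n+1/2+o(1)}),\\
\PP_{p,V}(\mu_p(\mathcal U)=0)&=\exp(-p^{\,n+1/2+o(1)}).
\end{align*}
More precisely, both probabilities are at least $\exp(-p^{n+1/2}\log^3p)$ for all large $p$.
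\end{enumerate}
\end{thm}

\subsection{Discussion and related works}
Let $X$ be K\"ahler, $L$ positive and $V=-\sum a_j$. Then the lowest level is the space of holomorphic sections. In this case Berman \cite{B14} proved a large deviation principle with speed $p^{n+1}$, whose rate function is the Monge-Amp\`ere energy. On a surface this is the Coulomb energy. Eum \cite{E26} has extended the result to Stein manifolds. In the plane, the corresponding hole probability $\exp(-cR^4)$ is part of the Jancovici-Lebowitz-Manificat law \cite{JLM}. Deviations of disk counts in higher Landau levels of a constant field are studied in \cite{FL}.

The paper \cite{K26} carries Berman's results on typical fluctuations \cite{B18} over to Bochner-Schr\"odinger operators, and the limits found there do not depend on $V\in\cV$. For further results on typical fluctuations, see \cite{DL,Io}. One might expect the large deviation principle to carry over as well. Theorem \ref{t3} shows that it does not, even for a $C^\infty$-small perturbation of the K\"ahler case. On a surface, the hole exponent drops from $p^2$ to $p^{3/2}$. Theorem \ref{t2} identifies what replaces the energy: each particle pays a price proportional to the distance that it travels. We know of no earlier large deviation principle for these processes with a general potential.

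The scale $\sqrt{p\log p}$ was discovered by Christ \cite{C03,C13} in the off-diagonal decay of Bergman kernels of non-analytic metrics. Proposition \ref{res} below follows his strategy of iterating a Gaussian parametrix. It is also known that scattering on a potential can destroy the Gaussian tails of magnetic eigenfunctions; see \cite{SE} in physics and \cite{Er} in mathematics.

Slow decay of a kernel does not give a lower bound in Theorem \ref{t2}, because about $p^n$ fermions have to be moved at once. We construct a potential which oscillates with frequency of order $s$ across thin tubes that follow the transport rays. It makes the particles hop along the tubes, and this yields a Carleman-type inequality on the band. Transport rays converge, so the tubes have to overlap. We give the overlapping families slightly different energies and separate them by polynomial interpolation. Finally, we pass from this special potential to general ones by subharmonicity in a complex coupling constant, an idea familiar from Herman's work \cite{He}.

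Section \ref{s2} collects the probabilistic tools. Section \ref{s3} treats the spectral projection in spaces with exponential weights. The special potentials are constructed in Section \ref{s4}, and the main results are proved in Section \ref{s5}. Section \ref{s6} contains some remarks.

\section{Determinantal point processes}\label{s2}

Let $\Psi_V$ be the normalized Slater determinant of $\Ran P_V$, so that $\PP_{p,V}$ has density $|\Psi_V|^2$. On antisymmetric tensors, $P_V^{\otimes N}$ is the orthogonal projection onto $\Psi_V$. For bounded $\varphi$, the expectation $\EE\prod_j\varphi(x_j)$ is the determinant of the form $\langle\varphi\psi,\psi\rangle$ on $\Ran P_V$ (see \cite{HKPV}). Put $\cN[f]=\sum_jf(x_j)$ and
\[
\Phi_p(V,f)=\frac1{2Ns}\log\EE\,e^{2s\cN[f]}=\frac1{Ns}\log\|e^{s\cN[f]}\Psi_V\|.
\]
This is a convex $1$-Lipschitz function of $f\in C(X)$. The tilted measure, proportional to $e^{2s\cN[f]}\PP_{p,V}$, is the determinantal process of the subspace $e^{sf}\Ran P_V$.

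For smooth $V\in\cV$ and large $p$, the spectrum of $H_p$ stays away from $\alpha$ and $\beta$ \cite[Theorem 1]{K22}. Moreover, by \cite[Theorem 1.2]{K26}, for bounded Borel $f$,
\begin{equation}\label{lln}
\EE\,\mu_p(f)=N^{-1}\Tr(fP_V)\to\mu(f).
\end{equation}
Both facts hold uniformly on compact subsets of $\cV$. Indeed, $\|P_V-P_{V'}\|\le C\|V-V'\|_\infty$ for nearby potentials, and both projections have rank $N$. Since $\operatorname{Var}\cN[f]\le N\|f\|_\infty^2$, we also have $\mu_p(f)\to\mu(f)$ in probability, with the same uniformity.

From now on
\[
\lambda=\sqrt{r/2},\qquad \hat f(x)=\max_{y\in X}\big(f(y)-\lambda d(x,y)\big).
\]
Thus $\hat f$ is the least $\lambda$-Lipschitz majorant of $f$.

\begin{lem}\label{ge}
Suppose that $\limsup\Phi_p(V_p,f)\le\mu(\hat f)$ for all $f\in C(X)$, along some sequence of $p$. Then \eqref{ub} holds for $\PP_{p,V_p}$ along this sequence. Moreover, for each non-empty open $O\subset\mathfrak M$ and $\eps>0$ there is $f\in C(X)$, independent of $(V_p)$, such that $\Phi_p(V_p,f)\to\mu(\hat f)$ implies
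\[
\liminf\frac1{Ns}\log\PP_{p,V_p}(\mu_p\in O)\ge-2\lambda\inf_O\cW-\eps .
\]
\end{lem}

\begin{proof}
Kantorovich duality gives $\sup_f(\nu(f)-\mu(\hat f))=\lambda\cW(\nu)$. Since $\mathfrak M$ is compact, \eqref{ub} follows from the exponential Chebyshev inequality \cite[Theorem 4.5.3]{DZ}.

Choose $\nu\in O$, with finite support $Y$, such that $\cW(\nu)$ is close to $\inf_O\cW$. Let $\varphi$ be $\lambda$-Lipschitz with $\nu(\varphi)-\mu(\varphi)=\lambda\cW(\nu)$, and put $f=\varphi-d(\cdot,Y)$. An optimal coupling is concentrated on the pairs $(x,y)\in X\times Y$ with
\begin{equation}\label{pair}
\varphi(y)-\varphi(x)=\lambda d(x,y).
\end{equation}
Hence $\hat f=\varphi$.

For almost every $x$, the point $y\in Y$ in \eqref{pair} is unique. Indeed, if $\varphi$ is differentiable at $x\notin Y$, every minimizing geodesic from $x$ to such a $y$ starts in the direction $\nabla\varphi(x)$. So if there are two such points, $x$ lies on a minimizing continuation of the geodesic between them. These continuations form finitely many curves.

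For any $\nu'$ we have $\nu'(f)-\lambda\cW(\nu')\le\mu(\varphi)$. Equality forces $\nu'$ to be supported in $Y$ and its optimal coupling to satisfy \eqref{pair}, and therefore $\nu'=\nu$. Let $O'\subset O$ be a small neighborhood of $\nu$. By \eqref{ub} and Varadhan's upper bound, the event $\mu_p\notin O'$ contributes at most $e^{2Ns(\mu(\varphi)-c)}$ to $\EE e^{2s\cN[f]}$, where $c>0$. If $\Phi_p(V_p,f)\to\mu(\varphi)$, it follows that
\[
\liminf\frac1{2Ns}\log\PP(\mu_p\in O')\ge\mu(\varphi)-\sup_{\nu'\in O'}\nu'(f).
\]
The right-hand side tends to $-\lambda\cW(\nu)$ as $O'$ shrinks.
\end{proof}

\section{Asymptotic behavior of the spectral projection}\label{s3}

Put $\ell=\sqrt{\log p}$. For a real Lipschitz function $u$, write
\[
T_u=e^{su}Te^{-su},\qquad\|\psi\|_u=\|e^{su}\psi\| .
\]
A set of complex potentials is called \emph{$r$-admissible} if it is bounded in $C^r$ and, for some $\gamma>0$, all its elements satisfy
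\[
\operatorname{Re}V\in\cV,\qquad \operatorname{dist}(\{\alpha,\beta\},\Sigma(\operatorname{Re}V))\ge2\gamma,\qquad|\operatorname{Im}V|\le\gamma .
\]
Let $\Gamma$ be the circle with diameter $[\alpha,\beta]$. For $z$ within $\gamma/2$ of $\Gamma$, put $G(z)=(H_p-z)^{-1}$. Then $P_V=\frac i{2\pi}\oint_\Gamma G(z)\,dz$ is holomorphic in $V$. All estimates are for large $p$, and are uniform in $z$ and in $V$ from an admissible set.

\subsection{The model operator}
At $x\in X$ choose a $g_{\mathbf B}$-orthonormal basis which diagonalizes $g$ and in which $\mathbf B_x=\sum dZ_{2j-1}\wedge dZ_{2j}$. The \emph{chart at $x$} is the map $Z\mapsto\exp_x(Z/\sqrt p)$. In it we trivialize $L^p$ by radial parallel transport, and multiply sections by the square root of the volume density, so that $L^2$ norms are preserved. The model of $\frac1p\Delta^{L^p}$ is
\[
\mathcal L_x=\sum_ja_j(x)(\pi_{2j-1}^2+\pi_{2j}^2),\qquad[\pi_{2j-1},\pi_{2j}]=i,
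\]
where the $\pi_j$ are the magnetic momenta in the symmetric gauge. Put $w_j=|Z_{2j-1}-Z'_{2j-1}|^2+|Z_{2j}-Z'_{2j}|^2$. The kernels of $e^{-t\mathcal L_x}$ and of the projection onto the $\mathbf k$th level are, respectively,
\begin{equation}\label{mehler}
\prod_j\frac{e^{-\coth(a_jt)w_j/4}}{4\pi\sinh a_jt}\qquad\text{and}\qquad\prod_j\frac{L_{k_j}(w_j/2)\,e^{-w_j/4}}{2\pi},
\end{equation}
multiplied by the phase of parallel transport from $Z'$ to $Z$. Here $L_k$ is the Laguerre polynomial.

\begin{lem}\label{word}
Let $\mathcal R=(\mathcal L_x-z)^{-1}$, where $z$ is bounded and separated from the spectrum. Let $Y_1,\dots,Y_j$ be differential operators of order at most $2$ with polynomial coefficients. For $\eps>0$ and $v$ supported in the unit ball,
\[
\|\mathcal RY_1\mathcal R\cdots Y_j\mathcal Rv\|_{H^2(B(Z,1))}\le C_\eps e^{-(1-\eps)|Z|^2/4}\|v\| .
\]
The constant is uniform in $x$ and $z$, and for $Y_i$ of bounded degree with bounded coefficients.
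\end{lem}

\begin{proof}
We have $[Z_i,\mathcal R]=-\mathcal R[Z_i,\mathcal L_x]\mathcal R$, and $[Z_i,\mathcal L_x]$ is linear in $\pi$. So all factors $Z_i$ can be moved to the right, and we may assume that each $Y_i$ is a polynomial in $\pi$ of degree at most $2$. The product is then bounded from $L^2$ to $H^2_{\rm loc}$. It remains to bound its kernel, with derivatives, for $|Z-Z'|\ge1$.

Let $E_{\mathbf k}=\sum(2k_j+1)a_j$, and write
\[
\frac1{E_{\mathbf k}-z}=\int_0^{t_0}e^{-t(E_{\mathbf k}-z)}dt+\frac{e^{-t_0(E_{\mathbf k}-z)}}{E_{\mathbf k}-z}.
\]
Extend the first term to $\mathbf k\in\ZZ^n$ by the same formula, and the second by zero. Express $\pi$ through creation and annihilation operators and move these to the left. This only shifts the arguments $\mathbf k$. We obtain a finite sum of terms $Q(\pi)F$, where $Q$ is a polynomial and $F$ acts on the $\mathbf k$th level as a number $F(\mathbf k)$. There are two kinds of terms.

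If only the first summands occur, $F$ is the integral of $e^{-t\mathcal L_x}$ against a finite measure on a bounded interval. The estimate then follows from \eqref{mehler}, since $\coth(a_jt)\ge\max(1,c/t)$.

Otherwise $|F(\mathbf k)|\le Ce^{-t_0E_{\mathbf k}}$. For complex $w$,
\[
|L_k(w)|\le\sum_i\frac{(k|w|)^i}{i!^2}\le e^{2\sqrt{k|w|}}\le e^{k/\eps+\eps|w|},
\]
and Cauchy's inequalities give similar bounds for the derivatives. If $t_0=t_0(\eps)$ is large, we can sum the second kernels in \eqref{mehler} over $\mathbf k$. This gives the estimate, with a constant multiple of $\eps$ in place of $\eps$.
\end{proof}

\subsection{Weighted estimates}

\begin{prop}\label{res}
For an $r$-admissible set of potentials and $\operatorname{Lip}u\le\lambda'<\sqrt{r/2}$, we have $\|G(z)_u\|\le p^{\lambda'^2+o(1)}$.
\end{prop}

\begin{proof}
Take a maximal $p^{-1/2}$-separated set $\{x_a\}$, and a partition of $X$ into cells contained in the balls $B(x_a,p^{-1/2})$. Let $1_a$ be their indicators and $d_{ab}=\sqrt p\,d(x_a,x_b)$. We write $T\in\mathcal G(\sigma)$ if, for every $\eps>0$,
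\[
\|1_bT1_a\|\le C_\eps p^{\sigma+\eps}e^{-(1-\eps)d_{ab}^2/4}.
\]
The weight multiplies this bound by at most $e^{\lambda'\ell(d_{ab}+2)}$. Since $\max_t(\lambda'\ell t-t^2/4)=\lambda'^2\log p$, the Schur test gives
\begin{equation}\label{schur}
\|T_u\|\le p^{\sigma+\lambda'^2+o(1)},\qquad T\in\mathcal G(\sigma).
\end{equation}

In the chart at $x_a$, for $|Z|\le2\log p$, Taylor's formula gives
\[
H_p=\mathcal L_{x_a}+V(x_a)+Y+Y' .
\]
Here $Y$ and $Y'$ have order at most $2$. The coefficients of $Y$ are $p^{-1/2}$ times polynomials of bounded degree with bounded coefficients. Those of $Y'$ are at most $p^{-r/2+o(1)}$ in absolute value.

Let $\mathcal R_a=(\mathcal L_{x_a}+V(x_a)-z)^{-1}$. Let $\chi_a$ be a cutoff equal to $1$ for $|Z|\le\log p$ and supported in $|Z|<2\log p$. Put
\[
G^\sharp=\sum_a\chi_a\sum_{j=0}^{\lceil r\rceil}\mathcal R_a(-Y\mathcal R_a)^j1_a,\qquad G^0=\sum_a\chi_a\mathcal R_a1_a .
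\]
By Lemma \ref{word}, $G^\sharp\in\mathcal G(0)$ and $G^\sharp-G^0\in\mathcal G(-1/2)$. Also $(H_p-z)G^\sharp=1+\mathcal E$ with $\mathcal E\in\mathcal G(-r/2)$. Indeed, $\mathcal E$ consists of the terms containing $Y'$, the term $(Y\mathcal R_a)^{\lceil r\rceil+1}$, and the commutators with $\chi_a$, which are supported in $|Z|\ge\log p$.

By \eqref{schur}, $\|\mathcal E\|$ and $\|\mathcal E_u\|$ tend to zero. Since $H_p-z$ has index zero, it is invertible and $G=G^\sharp(1+\mathcal E)^{-1}$. The claim follows from \eqref{schur}.
\end{proof}

Given $f\in C(X)$ and a real admissible potential $V'$, let $\Theta$ be the product of $\Psi_{V'}$ and the indicator of the event $\mu_p(\hat f)\le\mu(\hat f)+\delta_p$. We let $\delta_p\to0$ so slowly that this event has probability at least $1/2$.

\begin{prop}\label{up}
Uniformly for $V$ and real $V'$ in an $r$-admissible set,
\[
\|e^{s\cN[f]}P_V^{\otimes N}\Theta\|\le e^{Ns(\mu(\hat f)+o(1))}.
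\]
In particular, $\Phi_p(V,f)\le\mu(\hat f)+o(1)$ uniformly for real $V$.
\end{prop}

\begin{proof}
Proposition \ref{res} with $u=(1-\eps)\hat f$ and arbitrary $\eps>0$ shows that $\|(P_V)_{\hat f}\|\le e^{o(s)}$. Since $f\le\hat f$, the left-hand side is at most $\|(P_V)_{\hat f}\|^N\|e^{s\cN[\hat f]}\Theta\|$. This gives the first claim. For $V=V'$, the vector $P_V^{\otimes N}\Theta$ is $\Psi_V$ times a number in $[1/2,1]$. This gives the second.
\end{proof}

\begin{cor}\label{codim}
Let $V$ be real and $r$-admissible, $\operatorname{Lip}u<\sqrt{r/2}$, and let $Y\subset X$ be closed. Then $\Ran P_V$ has a subspace of codimension at most $2N(\mu(Y)+o(1))$ on which $\|1_Y\psi\|_u^2\le\frac12\|\psi\|_u^2$. If $u=0$, any Borel set $Y$ is allowed.
\end{cor}

\begin{proof}
Let $P^u$ be the orthogonal projection onto $e^{su}\Ran P_V$, and let $\varphi\ge1_Y$ be smooth. For small $\delta>0$, the function $u+\delta\varphi$ is $\lambda$-Lipschitz. By convexity,
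\[
N^{-1}\Tr(\varphi P^u)\le\delta^{-1}\big(\Phi_p(V,u+\delta\varphi)-\Phi_p(V,u)\big)\le\mu(\varphi)+o(1).
\]
Here we bounded the first term by Proposition \ref{up}, and the second by Jensen's inequality and \eqref{lln}. Hence $P^u1_YP^u$ has at most $2N(\mu(Y)+o(1))$ eigenvalues above $1/2$. For $u=0$ use \eqref{lln} directly.
\end{proof}

\subsection{Oscillating perturbations in a weighted band}
In this subsection we assume (S). The potential $V$ is real, admissible and bounded in $C^\infty$, and $u$ is smooth. Let $\Lambda(x)$ be the Landau level lying in $I$. Put
\[
P=P_V,\qquad D=p^{-|du|^2},\qquad M=P_uD .
\]
For $d_{ab}\le\log p$, the factor $e^{\lambda'\ell(d_{ab}+2)}$ in the proof of \eqref{schur} can be replaced by $Ce^{|du(x_a)|\ell(d_{ab}+2)}$. Larger $d_{ab}$ contribute $O(p^{-\infty})$. Hence $\|T_uD\|\le p^{\sigma+o(1)}$ for $T\in\mathcal G(\sigma)$. Taking $r$ large in the proof of Proposition \ref{res}, we have $\|(G-G^\sharp)_u\|\le p^{-1}$. Integration over $\Gamma$ now gives
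\begin{equation}\label{loc}
\begin{gathered}
\|G(z)_uD\|\le p^{o(1)},\\
\|(P-P^0)_uD\|+\|((H_p-\Lambda)P)_uD\|\le p^{-1/2+o(1)}.
\end{gathered}
\end{equation}
Here $P^0=\sum_a\chi_a\mathcal P1_a$, and $\mathcal P$ is the projection onto the model levels with $|\mathbf k|=m$.

For $x\in X$ put
\[
K=\ell\,du(x),\qquad\mathcal P_K=e^{K\cdot Z}\mathcal Pe^{-K\cdot Z},\qquad\mathcal M_x=e^{-|K|^2}\mathcal P_K .
\]
The Hamiltonian field $\xi$ of a function $\theta$ is defined by $\iota_\xi\mathbf B=d\theta$.

\begin{lem}\label{hop}
We have $(\mathcal M_x^*\mathcal M_x)^2\ge\mathcal M_x^*\mathcal M_x$. Let $k=2\ell\,d\theta(x)$, where $|\xi(x)|$ lies in a compact subset of $(0,\infty)$. Then, for non-zero $v\in\Ran\mathcal P_K$,
\[
\ell^{-C}\le\frac{\|\mathcal P_Ke^{ik\cdot Z}v\|}{p^{2du(\xi)-|\xi|^2}\|v\|}\le\ell^C .
\]
\end{lem}

\begin{proof}
Put $y_{2j-1}=-\pi_{2j}$ and $y_{2j}=\pi_{2j-1}$. The operators $Z_j-y_j$ commute with $y$. This gives a decomposition $L^2(\RR^{2n})=F\otimes F'$ in which $y$ acts irreducibly on $F$. In it,
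\[
\mathcal P_K=e^{K\cdot y}\Pi e^{-K\cdot y}\otimes1,\qquad e^{ik\cdot Z}=e^{ik\cdot y}\otimes(\text{unitary}),
\]
where $\Pi$ is the finite rank projection onto the $m$th eigenspace of the oscillator $|y|^2$.

A unitary change of the oscillator modes preserves $\Pi$ and makes $k\cdot y$, or $K\cdot y$, a multiple of $y_1$. The usual formula for the matrix elements of a displacement operator then shows that the normal operators $\Pi e^{ik\cdot y}\Pi$ and $\Pi e^{2K\cdot y}\Pi$ have, on $\Ran\Pi$, eigenvalues of the form
\[
e^{-|k|^2/4}L_j(|k|^2/2)\quad\text{and}\quad e^{|K|^2}L_j(-2|K|^2),\qquad0\le j\le m .
\]
So the singular values of $e^{-|K|^2/2}e^{\pm K\cdot y}$ on $\Ran\Pi$ lie in $[1,\ell^C]$. This proves the first claim.

The commutation relations give $e^{-K\cdot y}e^{ik\cdot y}e^{K\cdot y}=p^{2du(\xi)}e^{ik\cdot y}$. So, on the first factor, our operator sends $e^{K\cdot y}w$, $w\in\Ran\Pi$, to $p^{2du(\xi)}e^{K\cdot y}\Pi e^{ik\cdot y}w$. Finally, $e^{-|k|^2/4}=p^{-|\xi|^2}$, and $1\le|L_j(|k|^2/2)|\le\ell^C$ because $|k|\asymp\ell$.
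\end{proof}

Let $W$ be a finite sum of terms $\chi p^{-b}e^{2is\theta}$, where $\chi,b,\theta$ are fixed smooth real functions and $b\ge|du|^2$ on $\supp\chi$. Let $W_x$ be the sum of the corresponding frozen terms $\chi(x)p^{-b(x)}e^{2is\theta(x)}e^{ik\cdot Z}$. Let $\varphi,\zeta$ be real functions, bounded in $C^1$, and put
\[
T=\varphi+P_uW,\qquad\mathcal T_x=\varphi(x)+\mathcal P_KW_x .
\]

\begin{prop}\label{gard}
\begin{enumerate}
\item The $N$ non-zero singular values of $M$ are at least $1/2$.
\item If $\|\mathcal T_xv\|\ge|\zeta(x)|\,\|v\|$ for all $x$ and all $v\in\Ran\mathcal P_K$, then $\|Tv\|\ge\|\zeta v\|-p^{-1/30}\|v\|$ on $\Ran P_u$.
\item If $\|\mathcal T_xv\|\le t\|v\|$ for all such $x,v$, where $t\le1$, then $\|Tv\|\le(t+p^{-1/30})\|v\|$ on $\Ran P_u$.
\end{enumerate}
\end{prop}

\begin{proof}
The modulus of the kernel of $\mathcal M_x$ is a polynomial in $|Z-Z'|^2$, in absolute value, times $e^{-|Z-Z'-2K|^2/4}$. By this and \eqref{loc}, both $M$ and $\mathcal M_x$ have norm at most $p^{o(1)}$. Up to an error $p^{-1/2+o(1)}$, they enlarge supports by at most $C\log p$ in the charts.

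By \eqref{mehler}, the kernel of $\mathcal P$ is a function of the distance times the phase of parallel transport. Consider the region $|Z|,|Z'|\le Cp^{1/10}$, $|Z-Z'|\le C\log p$ in the chart at any point $x$. There the Euclidean distance and the model phase agree, up to $O(p^{-1/5})$, with $\sqrt p\,d$ and with the parallel transport of $L^p$ along the geodesic. To the same accuracy, $su$ and $s\theta$ are affine, and $\varphi$, $\zeta$, $\chi p^{|du|^2-b}$ and $|du|^2\log p$ are constant. By the Schur test, on sections supported in $|Z|\le Cp^{1/10}$ the operators $M$, $M^*$, $T=\varphi+MD^{-1}W$ and $T^*$ differ from their models by at most $p^{-1/5+o(1)}$. The same then holds for their products.

Let $Q$ be a self-adjoint polynomial in these operators and $\zeta$, whose models are all non-negative. Take a quadratic partition of unity at scale $p^{1/10}$ in the charts. The commutators with $Q$ contribute at most $p^{-1/10+o(1)}$, so
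\begin{equation}\label{ims}
Q\ge-p^{-1/10+o(1)} .
\end{equation}

Apply this to $Q=(M^*M)^2-M^*M$, with $u$ replaced by $\sigma u$, $0\le\sigma\le1$. By Lemma \ref{hop}, $M^*M$ has no spectrum in $[1/4,3/4]$. It depends continuously on $\sigma$, has rank $N$, and equals $P$ at $\sigma=0$. This proves (1).

Hence each $v\in\Ran P_u$ can be written as $Mw$ with $\|w\|\le2\|v\|$. Claims (2) and (3) follow from \eqref{ims} for $Q=M^*(T^*T-\zeta^2)M$ and $Q=M^*(t^2-T^*T)M$.
\end{proof}

\section{Potentials which realize the optimal transport}\label{s4}

Assume (S). There is a smooth $V_\flat\in\cV$ whose level in $I$ is a constant $E$. If $\mathcal K=\{0\}$, take $V_\flat=E-\sum a_j$ with $E\in I$ close to $\beta$. If $m\ge1$, then $\beta-\alpha<4a_1$ everywhere, and we take $V_\flat=E-(2m+n)a_1$ with $E=(\alpha+\beta)/2$.

Call a sequence of real smooth functions $U_p$ \emph{small} if $U_p\to0$ in $C^r$ and $\|U_p\|_{C^k}=O(p^k)$ for every $k$. Below, $U'$ is an arbitrary real function with $\|U'\|_{C^{r+1}}\le p^{-r}$, and all statements are uniform in $U'$.

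\begin{prop}\label{main}
\begin{enumerate}
\item For each $f\in C(X)$ there is a small sequence $U_p$ such that $\Phi_p(V_\flat+U_p+U',f)\to\mu(\hat f)$.
\item Each point of $X$ has a neighborhood $\mathcal U$ for which there is a small sequence $U_p$ with $\PP_{p,V_\flat+U_p+U'}(\mu_p(\mathcal U)=0)\ge e^{-CNs}$.
\end{enumerate}
\end{prop}

\subsection{An observability inequality}
Put $\vartheta=\min(r,1)/4$. Fix an integer $J\ge1$, a number $0<\eta\le\vartheta/(10J)$ and a smooth real function $q$. For each \emph{color} $c=1,\dots,J$, fix the following data:
\begin{itemize}
\item smooth real functions $u_c$ and $h_c\le0$;
\item a smooth cutoff $0\le\chi_c\le1$;
\item a smooth function $\theta_c$, defined near $\supp\chi_c$, with Hamiltonian field $\xi_c$;
\item open sets $\Omega'_c\Subset\Omega_c$.
\end{itemize}
We assume the following, where $u$ stands for either $u_c$ or $u_c+h_c$.
\begin{enumerate}
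\item[(A1)] $|du|^2<\lambda^2+\eta/10$ on $X$.
\item[(A2)] On $\supp\chi_c$ we have $2du_c(\xi_c)-|\xi_c|^2>\lambda^2-\eta/10$ and $dh_c(\xi_c)\ge0$.
\item[(A3)] On $\supp\chi_{c'}$ we have $|\nabla u+\xi_{c'}|^2>\eta$ for every $c'$, and $|\nabla u-\xi_{c'}|^2>\eta$ for $c'\ne c$.
\item[(A4)] The set $\{h_c=0\}\setminus\Omega'_c$ is contained in the open set
\[
\mathcal O_c=\operatorname{int}\{\chi_c=1\}\cup\big(\{q\ne c\}\setminus\supp\chi_c\big).
\]
\end{enumerate}
Define
\[
b_c=\eta+2du_c(\xi_c)-|\xi_c|^2,\qquad W=2\sum_c\chi_cp^{-b_c}\cos(2s\theta_c),
\]
\[
\tau=p^{-\eta}e^{-\ell},\qquad U_p=\tau q+W .
\]
By (A2), $b_c\ge\lambda^2+0.9\eta$ on $\supp\chi_c$. So $U_p$ is small, and it is bounded in $C^{r+\eta}$.

Let $H,G,P$ be the operator, resolvent and projection for the potential $V_\flat+\tau q$. Its level is $\Lambda=E+\tau q$, and the results of Section \ref{s3} apply to it. Let $\tilde H,\tilde G,\tilde P$ correspond to $V_\flat+U_p+U'$. Put
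\[
\tilde W=W+U',\qquad\cH=\Ran\tilde P,\qquad S_c=\tilde H-E-\tau c .
\]
Then $\|\tilde W\|\le Cp^{-\lambda^2-0.9\eta}$. The resolvent identity and \eqref{loc} with $u=0$ give
\begin{equation}\label{flat}
\|(\tilde H-E-\tau q)\tilde P\|\le p^{-2\vartheta+o(1)} .
\end{equation}

\begin{lem}\label{step}
There is $\delta>0$ such that, for $\psi\in\cH$ and $u=u_c+h_c$,
\begin{align}
\|S_c\psi\|_{u_c}&\le p^{-\eta+o(1)}\|\psi\|_{u_c},\label{U}\\
\|\psi\|_u&\le p^{\eta+o(1)}\|S_c\psi\|_u+2\|1_{\Omega'_c}\psi\|_u+2e^{-\delta s}\|\psi\|_{u_c}.\label{L}
\end{align}
\end{lem}

\begin{proof}
Let $u$ be either of the two weights. We first reduce $S_c$ to the unperturbed band.

By Proposition \ref{res} and (A1), $\|G_u\tilde W\|\le p^{-0.8\eta+o(1)}$. Since $\tilde G=G-G\tilde W\tilde G$, \eqref{loc} gives
\[
\|\tilde G_uD\|\le p^{o(1)},\qquad\|\tilde P_uD-M\|=o(1).
\]
The operator $\tilde P_uD$ has rank $N$. By Proposition \ref{gard}(1), for each $\psi\in\cH$ we can write $e^{su}\psi=\tilde P_uDw$ with $\|w\|\le3\|\psi\|_u$.

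Let $Q=1-P$. Then
\[
Q\tilde P=\frac1{2\pi i}\oint_\Gamma QG(z)\tilde W\tilde G(z)\,dz .
\]
Here $QG(z)$ is the Cauchy integral of $G$ over a slightly larger circle, so it obeys the same weighted bound as $G$. Therefore
\begin{equation}\label{Q}
\|Q\psi\|_u\le p^{-0.8\eta+o(1)}\|\psi\|_u,\qquad\psi\in\cH .
\end{equation}
Apply this to $\psi$ and to $S_c\psi\in\cH$, and use the identity
\[
PS_c\psi=(H-E-\tau c)P\psi+PWP\psi+PU'P\psi+P\tilde WQ\psi .
\]
The last term has weighted norm at most $p^{-1.6\eta+o(1)}\|\psi\|_u=o(\tau)\|\psi\|_u$. The term with $U'$ is also $o(\tau)\|\psi\|_u$. In the first term, $H$ can be replaced by $\Lambda$, by \eqref{loc} and Proposition \ref{gard}(1). So, with $v=e^{su}P\psi$ and $T=\tau(q-c)+P_uW$,
\begin{equation}\label{red}
\begin{gathered}
\|v-e^{su}\psi\|=o(1)\|\psi\|_u,\\
\|S_c\psi\|_u=(1+o(1))\|Tv\|+o(\tau)\|\psi\|_u .
\end{gathered}
\end{equation}

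Now consider the model $\mathcal T_x$. By Lemma \ref{hop}, the term of $W$ with phase $\pm\theta_{c'}$ acts on $\Ran\mathcal P_K$ with size
\[
\chi_{c'}\,p^{-b_{c'}\pm2du(\xi_{c'})-|\xi_{c'}|^2}=\chi_{c'}\,p^{-b_{c'}+|du|^2-|\nabla u\mp\xi_{c'}|^2},
\]
from above and from below, up to powers of $\ell$. By (A1) and (A3), this is at most $p^{-1.8\eta}$, except for the phase $+\theta_c$. For that phase it equals $\chi_cp^{-\eta}$ if $u=u_c$, and it is at least $\chi_cp^{-\eta}$ if $u=u_c+h_c$. Since $p^{-1/30}=o(\tau)$, Proposition \ref{gard}(3) and \eqref{red} give \eqref{U}.

Let $u=u_c+h_c$. By (A4) and compactness, there are $\delta>0$ and $\zeta\in C_c^\infty(\mathcal O_c)$, $0\le\zeta\le1$, with $\zeta=1$ on $\{h_c\ge-\delta\}\setminus\Omega'_c$. Let $x\in\supp\zeta$. If $\chi_c(x)=1$, the term with phase $+\theta_c$ dominates in $\mathcal T_x$, because $\tau=o(\ell^{-C}p^{-\eta})$. Otherwise this term vanishes, and $\tau(q(x)-c)$ dominates. In both cases $\mathcal T_x$ is bounded below on $\Ran\mathcal P_K$ by $c_0\tau$, with $c_0>0$.

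Proposition \ref{gard}(2) and \eqref{red} now give
\[
\|\zeta\psi\|_u\le C\tau^{-1}\|S_c\psi\|_u+o(1)\|\psi\|_u .
\]
Since $\|(1-\zeta)\psi\|_u\le\|1_{\Omega'_c}\psi\|_u+e^{-\delta s}\|\psi\|_{u_c}$, we obtain \eqref{L}.
\end{proof}

Let $\cH_c\subset\cH$ be the spectral subspace of $\tilde H$ on which $|S_c|\le p^{-\vartheta}$. These subspaces are mutually orthogonal, because $p^{-\vartheta}=o(\tau)$.

\begin{prop}\label{obs}
Fix $A\ge1$. Let $\psi=\sum_{c'}\psi_{c'}$ with $\psi_{c'}\in\cH_{c'}$. Suppose that $\|1_{\{h_c=0\}}\psi_c\|_{u_c}\ge\frac12\|\psi_c\|_{u_c}$ for some $c$. Then, for large $p$,
\[
\|\psi_c\|_{u_c}\le e^{s\max u_c}\big(e^{5AJ\eta s}\|1_{\Omega_c}\psi\|+e^{-A\vartheta s/2}\|\psi\|\big).
\]
\end{prop}

\begin{proof}
Put $j_0=\lceil As/\log p\rceil$, so that $p^{j_0}=e^{(A+o(1))s}$. Apply \eqref{L} successively to $S_c^j\psi_c$, $0\le j<j_0$. By \eqref{U}, the last terms of \eqref{L} contribute in total at most
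\[
2e^{-\delta s}\sum_{j<j_0}p^{(\eta+o(1))j}p^{(-\eta+o(1))j}\|\psi_c\|_{u_c}=o(1)\|\psi_c\|_{u_c}.
\]
They can be absorbed, since $\|\psi_c\|_{u_c+h_c}\ge\frac12\|\psi_c\|_{u_c}$. As $\|S_c^{j_0}\psi_c\|\le p^{-\vartheta j_0}\|\psi\|$, we get
\begin{equation}\label{iter}
\|\psi_c\|_{u_c}\le e^{s(\max u_c+A\eta+o(1))}\Big(e^{-A\vartheta s}\|\psi\|+\max_{j<j_0}\|1_{\Omega'_c}S_c^j\psi_c\|\Big).
\end{equation}

It remains to recover $S_c^j\psi_c$ on $\Omega'_c$ from $\psi$ on $\Omega_c$. Let $R=(\tilde H-E+\ell^4)^{-1}$. For any fixed Lipschitz function $u$, the real part of the form of $\tilde H_u$ is at least $-C\ell^2$. Hence $\|R_u\|\le1$ for large $p$.

The spectrum of $R$ on $\cH_{c'}$ lies within $p^{-\vartheta}$ of $t_{c'}=(\tau c'+\ell^4)^{-1}$. These points are at mutual distances at least $p^{-\eta-o(1)}$. Put $\varpi(t)=\prod_{c'}(t-t_{c'})$, and define the polynomial
\[
F(t)=\frac1{2\pi i}\oint_{|w-t_c|=p^{-2\eta}}(w^{-1}-t_c^{-1})^j\,\frac{\varpi(w)^{j_0}-\varpi(t)^{j_0}}{\varpi(w)^{j_0}(w-t)}\,dw .
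\]
On the contour, $|w^{-1}-t_c^{-1}|\le1$ and $|\varpi(w)|\ge p^{-2J\eta}$. So the absolute values of the coefficients of $F$ add up to at most $p^{3J\eta j_0}$.

By Cauchy's formula, $F(t)$ differs from $(t^{-1}-t_c^{-1})^j$ for $|t-t_c|\le p^{-\vartheta}$, and from $0$ for $|t-t_{c'}|\le p^{-\vartheta}$ with $c'\ne c$, by at most $2p^{-(\vartheta-2J\eta)j_0}$. Since $R^{-1}-t_c^{-1}=S_c$,
\[
\|S_c^j\psi_c-F(R)\psi\|\le2p^{-(\vartheta-2J\eta)j_0}\|\psi\| .
\]
The weight $u=-C'd(\cdot,\Omega'_c)$ with large $C'$ gives
\[
\|1_{\Omega'_c}F(R)\psi\|\le p^{3J\eta j_0}\|\psi\|_u\le p^{3J\eta j_0}\big(\|1_{\Omega_c}\psi\|+e^{-A\vartheta s}\|\psi\|\big).
\]
Insert these bounds in \eqref{iter} and use $J\eta\le\vartheta/10$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}(2)]
Fix $x_0\in X$, and take $J=1$, $\eta=\vartheta/10$, $q=1$, $h_1=0$. Choose $u_1$ satisfying (A1) with $|du_1(x_0)|=\lambda$, and $\theta_1$ with $\xi_1(x_0)=\nabla u_1(x_0)$. Then (A2) and (A3) hold on $B(x_0,4\rho)$ for small $\rho$. Let $\chi_1$ be supported in this ball and equal to $1$ on $B(x_0,3\rho)$. Let $\Omega_1$ and $\Omega'_1$ be the complements of the closed balls of radii $\rho$ and $2\rho$. Then (A4) holds.

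By \eqref{flat}, $\cH_1=\cH$. Proposition \ref{obs} with large $A$ gives $\|\psi\|\le e^{Cs}\|1_{\Omega_1}\psi\|$ on $\cH$. The probability that all points lie in $\Omega_1$ is the determinant of the form $\|1_{\Omega_1}\psi\|^2$ on $\cH$. So it is at least $e^{-2CNs}$.
\end{proof}

\subsection{Construction of the tubes}

\begin{proof}[Proof of Proposition \ref{main}(1)]
We may assume $f\ge0$. Fix $0<\eps<1$. We shall choose the data above so that
\begin{equation}\label{goal}
\liminf\Phi_p(V_\flat+U_p+U',f)\ge\mu(\hat f)-C(1+\|f\|_\infty)\eps
\end{equation}
with an absolute constant $C$. Proposition \ref{up} and a diagonal argument then finish the proof. The sequence stays small in that argument, since $\|U_p\|_{C^k}=o(p^k)$ for each fixed $\eps$. It is essential that the number of colors is fixed before $\eta$, and $\eta$ before the radius of the tubes.

\emph{Step 1: sources and targets.}
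For each $x$, the maximum defining $\hat f(x)$ is almost attained at a point $y\ne x$ outside the cut locus of $x$. By continuity and compactness, there are finitely many disjoint compact sets $X_i$ with $\sum\mu(X_i)>1-\eps$, points $y_i$, and radii $R_i,R'_i$ with the following properties. For $x\in X_i$ and $y\in\overline B(y_i,R_i)$, we have $4R_i<d(x,y)<R'_i$. The minimizing geodesic from $y$ through $x$ has no cut point at distance $\le R'_i$ from $y$. Finally,
\begin{equation}\label{Fi}
F_i:=\inf_{B(y_i,4R_i)}f-\lambda R'_i\ge\max_{X_i}\hat f-\eps .
\end{equation}

The part of this geodesic between the distances $R'_i$ and $R_i$ from $y$ is called a \emph{ray}. We parametrize it as $\sigma:[0,t_1]\to X$, moving towards $y$ with speed $\lambda$. Near $\sigma$ define
\[
\theta(\exp_{\sigma(t)}v)=\mathbf B(\dot\sigma(t),v),\qquad v\perp\dot\sigma(t).
\]
The Hamiltonian field $\xi$ of $\theta$ equals $\dot\sigma$ along $\sigma$. Let a small normal disk of radius $\rho$ at $\sigma(0)$ flow along $\xi$. This gives a \emph{tube}, with coordinates $0<t<t_1$, $|v|<\rho$ in which $\xi=\partial_t$. Its end $t=t_1$ lies in $B(y_i,3R_i)$ if $\rho$ is small.

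These constructions have uniform smooth bounds. So there is $C_1$, independent of $y$, $\sigma$ and small $\rho$, with the following properties. Seen from $y$, the closed tube lies within angle $C_1\rho$ of $\sigma$, and the tube contains all points of $X_i$ within angle $\rho/C_1$ of $\sigma$.

Let $X'\subset X_i$ be measurable. A maximal $\rho/C_1$-separated set of directions of points of $X'$ splits into a bounded number of $3C_1\rho$-separated sets. One of them yields tubes with disjoint closures which cover at least $c_1\mu(X')$ of $X'$. Here $c_1>0$ does not depend on $X'$, $y$ or $\rho$.

\emph{Step 2: colors.}
Choose $J_0$ with $(1-c_1)^{J_0}<\eps$, and assign $J_0$ colors to each $i$. This fixes $J$. For a color $c$ assigned to $i=i(c)$, put $\Omega'_c=B(y_i,3R_i)$ and $\Omega_c=B(y_i,4R_i)$, and choose a center $z_c\in B(y_i,R_i)$.

By Sard's theorem we can take the centers distinct and pairwise non-conjugate. Then only finitely many geodesics of length at most $3\operatorname{diam}X$ join two distinct centers. Their continuations form a null set. Choose compact sets $X'_i\subset X_i$ which avoid it, with $\sum\mu(X'_i)>1-2\eps$. Let $\mathcal S_c$ be the compact union of the rays towards $z_c$ through the points of $X'_{i(c)}$.

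Let $d_c=d(\cdot,z_c)$, a function which is smooth near $\mathcal S_c$. For $c'\ne c$, the set $\mathcal S_c$ does not contain $z_{c'}$, and no minimizing geodesic from a point of $\mathcal S_c$ to $z_{c'}$ starts in either direction $\pm\nabla d_c$. By compactness there is $\delta_1>0$ such that
\[
|\langle\nabla d_{c'},\nabla d_c\rangle|\le1-\delta_1\quad\text{almost everywhere near }\mathcal S_c,\quad c'\ne c .
\]

\emph{Step 3: weights.}
Put $A=2(\|f\|_\infty+2)/\vartheta$, and choose
\[
\eta\le\min\Big(\frac\vartheta{10J},\ \frac\eps{5AJ},\ \frac{\lambda^2\delta_1^2}{16}\Big).
\]
Let $u_c$ be a mollification of $-\lambda d_c$. If it is fine enough, then $|u_c+\lambda d_c|\le\eps$, (A1) holds for $u_c$, and $u_c$ is as close as we wish to $-\lambda d_c$ in $C^1$ near $\mathcal S_c$. Also $|du_{c'}(\nabla d_c)|\le\lambda(1-\delta_1/2)$ on $\mathcal S_c$ for $c'\ne c$.

Along a ray of color $c$ we have $\xi=-\lambda\nabla d_c$. So the strict inequalities in (A2) and (A3), for the weights $u_c$, hold along all rays with a uniform margin. Fix $\rho$ so small that they hold on the closures of all the corresponding tubes.

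\emph{Step 4: cutoffs and energies.}
For each $i$, run through its colors. Each time, use Step 1 to cover a fraction $c_1$ of the part of $X'_i$ which is not yet covered. The tubes of one color $c$ have disjoint closures, so their phases define one function $\theta_c$. We can choose disjoint compact sets $Y_c\subset X_{i(c)}$, contained in the tubes of color $c$, with $\sum\mu(Y_c)>1-4\eps$. Choose $q$ equal to $c$ on $Y_c$, and such that the set $Y_0=\{q\ne0\}\setminus\bigcup_{c\ge1}Y_c$ has measure less than $\eps/J$.

Let $\delta'>0$ be small. Take $\chi_c$ supported in the tubes of color $c$ and equal to $1$ where $\delta'\le t\le t_1-\delta'$ and $|v|\le\rho-\delta'$.

Let $\kappa$ be a smooth non-decreasing function on $\RR$ which is non-negative, and positive exactly on $(0,\infty)$. On each closed tube of color $c$ put
\[
h'=\kappa(2\delta'-t)+\kappa(|v|-\rho+2\delta').
\]
Extend $h'$ to a smooth non-negative function supported in the $\delta'$-neighborhood of these tubes. It is non-increasing along $\xi_c$ in the tubes, and the boundary of each tube lies in $\{h'>0\}\cup\Omega'_c$.

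Remove from $\{q=c\}$ the open tubes of color $c$, the set $\Omega'_c$ and the set $\{h'>0\}$. What remains is a compact subset of $Y_0$, disjoint from the closed tubes of color $c$. Let $h''\ge0$ be smooth, positive on this subset, and supported in a small neighborhood of it. Put $h_c=-\eps'(h'+h'')$.

For small $\delta'$, condition (A4) holds and $\mu(\supp h_c)\le3\eps/J$. For small $\eps'>0$, conditions (A1)--(A3) hold as well.

\emph{Step 5: counting states.}
Let $\tilde P_c$ be the projection onto $\cH_c$. Since $q=c$ on $Y_c$, \eqref{flat} gives $\|1_{Y_c}S_c\tilde P\|\le p^{-2\vartheta+o(1)}$. Hence $\|1_{Y_c}(\tilde P-\tilde P_c)\|=o(1)$, and by \eqref{lln}
\[
\dim\cH_c\ge\Tr(1_{Y_c}\tilde P_c)=N(\mu(Y_c)+o(1)).
\]
Also by \eqref{flat}, $\tau\|(q-c)\psi\|\le2p^{-\vartheta}\|\psi\|$ for $\psi\in\cH_c$. So all but $o(1)$ of the mass of such $\psi$ lies in $Y_c\cup Y_0$.

The potential is $(r+\eta)$-admissible, and $|du_c|^2<(r+\eta)/2$. Apply Corollary \ref{codim} to the pairs $(0,Y_0)$ and $(u_c,\supp h_c)$. We get a subspace $\mathcal F_c\subset\cH_c$ with
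\begin{equation}\label{dim}
\dim\mathcal F_c\ge N(\mu(Y_c)-9\eps/J),
\end{equation}
whose elements satisfy the hypothesis of Proposition \ref{obs} and $\|1_{Y_c}\psi\|\ge\frac12\|\psi\|$. The last inequality implies
\[
\|\psi\|_{u_c}\ge\tfrac12e^{-s(\lambda R'_{i(c)}+\eps)}\|\psi\| .
\]

Let $\psi=\sum\psi_c$ with $\psi_c\in\mathcal F_c$. We have $\max u_c\le\eps$, $5AJ\eta\le\eps$ and $\|\psi\|\le\|\psi\|_f$. Proposition \ref{obs} and the choice of $A$ therefore give
\[
e^{sF_{i(c)}}\|\psi_c\|\le4e^{3\eps s}\|\psi\|_f\qquad\text{for every }c .
\]
So, on the orthogonal sum $\mathcal F=\bigoplus\mathcal F_c$,
\[
\|\psi\|_f^2\ge\frac{e^{-6\eps s}}{16J}\sum_ce^{2sF_{i(c)}}\|\psi_c\|^2 .
\]
The form $\|\psi\|_f^2$ is at least $\|\psi\|^2$ on $\cH$, and so is its Schur complement with respect to $\mathcal F$. Hence its determinant on $\cH$, which is $e^{2Ns\Phi_p}$, is at least its determinant on $\mathcal F$. Thus
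\[
\Phi_p\ge\sum_c\frac{\dim\mathcal F_c}N\,(F_{i(c)}-3\eps)-o(1).
\]
Together with \eqref{Fi}, \eqref{dim} and $\sum\mu(Y_c)>1-4\eps$, this proves \eqref{goal}.
\end{proof}

\section{Proofs of the main results}\label{s5}

\begin{proof}[Proof of Theorem \ref{t1}]
Combine Proposition \ref{up} and Lemma \ref{ge}, noting that $2\lambda=\sqrt{2r}$.
\end{proof}

We need the following standard form of Cartan's lemma.

\begin{lem}\label{cartan}
Let $\mathcal D\subset\mathbb C$ be a domain containing a real segment $[a,b]$. There are $C,c>0$ such that, if $w\le0$ is subharmonic in $\mathcal D$ and $\max_{[a,b]}w\ge-1$, then the set $\{\zeta\in[a,b]:w(\zeta)<-t\}$ has length at most $Ce^{-ct}$.
\end{lem}

\begin{proof}
Such functions form a relatively compact set in $L^1_{\rm loc}(\mathcal D)$ \cite[Theorem 4.1.9]{Ho}. By the Riesz decomposition, near $[a,b]$ each of them is, up to a uniformly bounded term, the logarithmic potential of a positive measure of bounded mass. Jensen's inequality then gives $\int_a^be^{-cw}\le C$ for small $c$.
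\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $(f_i)$ be dense in $C(X)$, and let $U_{i,p}$ be given by Proposition \ref{main}(1) for $f_i$. First take a smooth $V\in\cV$ and fix $j$. Let $l_1,\dots,l_j$ be the Lagrange polynomials with nodes $\zeta_i=i-1/2$, and put
\[
V_p(\zeta)=V_\flat+\cos^2(\pi\zeta)\,(V-V_\flat)+\sum_{i=1}^jl_i(\zeta)U_{i,p}.
\]
The set $\cV$ is open and convex. So, for large $p$ and $\zeta$ in a fixed thin complex neighborhood $\mathcal D$ of $[0,j]$, these potentials form an $r$-admissible set. Note that $V_p(\zeta_i)=V_\flat+U_{i,p}$.

Let $\Theta_i$ be the vector from Proposition \ref{up} for $f_i$ and $V'=V_p(\zeta_i)$. The function
\[
w_i(\zeta)=\frac1{Ns}\log\big\|e^{s\cN[f_i]}P_{V_p(\zeta)}^{\otimes N}\Theta_i\big\|-\mu(\hat f_i)
\]
is subharmonic in $\mathcal D$. By Propositions \ref{up} and \ref{main}, there are $\eps_p\to0$ such that $w_i\le\eps_p$ in $\mathcal D$ and $w_i(\zeta_i)\ge-\eps_p$. Apply Lemma \ref{cartan} to $(w_i-\eps_p)/(2\eps_p)$. It shows that the length of the set of $\zeta\in[0,j]$ where some $w_i$ is below $-\sqrt{\eps_p}$ tends to zero. Choose real $\zeta(p)\to0$ outside this set.

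For real $\zeta$, we have $w_i(\zeta)\le\Phi_p(V_p(\zeta),f_i)-\mu(\hat f_i)$, because $\|\Theta_i\|\le1$. So the smooth potentials $V_p=V_p(\zeta(p))$ tend to $V$ in $C^r$ and satisfy $\Phi_p(V_p,f_i)\to\mu(\hat f_i)$ for $i\le j$.

A diagonal argument gives the same for all $i$ at once, and for every $V\in\cV\cap c^r$. Both sides are $1$-Lipschitz in $f$, so the convergence holds for all $f\in C(X)$. Lemma \ref{ge} proves (1).

For (2), let $\cV_j$ be the set of $V\in\cV\cap c^r$ such that, for some $p\ge j$, the points $\alpha,\beta$ are outside the spectrum of $H_p(V)$, the rank of $P_V$ is $N_p$, and
\[
\Phi_p(V,f_i)>\mu(\hat f_i)-1/j,\qquad i\le j .
\]
This set is open, and it is dense by the above. If $V\in\bigcap_j\cV_j$, then by Proposition \ref{up} there is a subsequence along which $\Phi_p(V,f)\to\mu(\hat f)$ for all $f$. Apply Lemma \ref{ge} again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
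(1) Fix $j$ and a set $O$ from a countable base of $\mathfrak M$. Consider the smooth $V\in\cV$ such that, for some $p\ge j$, the points $\alpha,\beta$ are outside the spectrum of $H_p(V)$ and
\[
\PP_{p,V}(\mu_p\in O)>e^{-\omega_pN_ps_p/j}.
\]
They form an open set. By Theorem \ref{t2}(1), it is dense for every $C^r$ norm, hence dense in $\cV\cap C^\infty$. Take the intersection over $j$ and $O$.

(2) The upper bounds follow from Theorem \ref{t1}, since $\overline O$ and $\{\nu:\nu(\mathcal U)=0\}$ are closed sets which do not contain $\mu$.

For the lower bounds take $r=1$. Cover $X$ by finitely many neighborhoods as in Proposition \ref{main}(2). Choose $\rho_0$ so that each ball of radius $\rho_0$ lies in one of them. It suffices to treat one event $\mathcal A_p$, which is either $\mu_p(\mathcal U)=0$ for one of these neighborhoods, or $\mu_p\in O$ for $O$ in a countable base. By Propositions \ref{main} and \ref{up} and Lemma \ref{ge}, there is a small sequence $U_p$ such that
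\begin{equation}\label{seed}
\PP_{p,V_\flat+U_p+U'}(\mathcal A_p)\ge e^{-CNs}\qquad\text{whenever }\|U'\|_{C^2}\le p^{-1}.
\end{equation}

The realizations of \eqref{rand} are uniformly bounded in $C^\infty$. Let $Y$ be the orthogonal projection of $V_\flat+U_p-V$ onto the span of the $e_j$ with $j\le p^{4n}$. Then $V+Y=V_\flat+U_p+U'$, where by Weyl's law $U'$ only has frequencies above $cp^2$. The Sobolev inequality gives
\[
\|U'\|_{C^2}\le C_kp^{-2(k-n-3)}p^k ,
\]
which is at most $p^{-1}$ for a large fixed $k$ and large $p$. So \eqref{seed} applies to $V+Y$.

Let $\cV(\gamma)$ be the set of $V'\in\cV$ with $\operatorname{dist}(\{\alpha,\beta\},\Sigma(V'))\ge\gamma$. Call $V'$ \emph{bad} if $\PP_{p,V'}(\mathcal A_p)<\exp(-p^{n+1/2}\log^3p)$. For realizations $V\in\cV(\gamma)$ and $\zeta$ in a fixed thin neighborhood of $[0,1]$, the potentials $V+\zeta Y$ form a $1$-admissible set. Consider the subharmonic function
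\[
w(\zeta)=\log\big\|1_{\mathcal A_p}P_{V+\zeta Y}^{\otimes N}\Psi_{V+Y}\big\| .
\]
It is at most $N\log p$ by Proposition \ref{res}, and $w(1)\ge-CNs$ by \eqref{seed}. For real $\zeta$ we have $e^{2w(\zeta)}\le\PP_{p,V+\zeta Y}(\mathcal A_p)$. By Lemma \ref{cartan}, the set of $\zeta\in[0,1]$ for which $V+\zeta Y$ is bad has length at most $C\exp(-c\log^{5/2}p)$.

Passing from $V$ to $V+\zeta Y$ replaces $t_j$ by $(1-\zeta)t_j+\zeta t_j'$ for $j\le p^{4n}$. The numbers $t'_j$ are deterministic and satisfy $|t'_j|\le\exp(C\log^2p)$. Put $\zeta_0=\exp(-C'\log^2p)$ with $C'$ large. For $0\le\zeta\le\zeta_0$, the laws of $V$ and $V+\zeta Y$ are then within $p^{-2}$ in total variation. Also $V+\zeta Y\in\cV(2\gamma)$ implies $V\in\cV(\gamma)$ for large $p$. Averaging over $\zeta\in[0,\zeta_0]$, we obtain
\[
\operatorname{Prob}\big(V\in\cV(2\gamma),\ V\text{ is bad}\big)\le p^{-2}+C\zeta_0^{-1}\exp(-c\log^{5/2}p).
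\]
This is summable in $p$. The Borel-Cantelli lemma, applied with $\gamma=1,1/2,1/3,\dots$, completes the proof.
\end{proof}

\section{Some remarks on the main results}\label{s6}

The principle in Theorem \ref{t2}(2) is false along the full sequence for generic $V$. Indeed, let $F\subset\mathfrak M$ be a closed set with non-empty interior which does not contain $\mu$. Consider the condition that, for some $p\ge j$, the points $\alpha,\beta$ are outside the spectrum and $\PP_{p,V}(\mu_p\in F)<e^{-jN_ps_p}$. It is open in $c^r$, and by Theorem \ref{t1} it holds for every smooth $V\in\cV$. So a generic $V\in\cV\cap c^r$ also has a subsequence along which $\frac1{N_ps_p}\log\PP_{p,V}(\mu_p\in F)\to-\infty$. We do not know whether some fixed potential satisfies the Kantorovich principle along all $p$.

The rate function is explicit for the evacuation of a domain $\mathcal U\ne X$ with smooth boundary. Each particle moves to a nearest point of the complement, so
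\[
\inf_{\nu(\mathcal U)=0}\sqrt{2r}\,\cW(\nu)=\sqrt{2r}\int_{\mathcal U}d(x,\partial\mathcal U)\,d\mu(x).
\]
For a disk of small radius $R$ on a surface this is of order $R^3$, whereas the Coulomb energy of the same hole is of order $R^4$.

Condition (S) was used to make the band flat by a change of potential and to diagonalize the matrices in Lemma \ref{hop}. For bands which do not satisfy (S), we have proved only the upper bound of Theorem \ref{t1}.

\end{document}
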